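\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Vb}{\mathbb{V}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\gap}{\mathrm{gap}}

\title{$Q$-Learning with an Inexact Reference Function:\\
Tight Regret Bounds and the Need for Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurate the reference function in reference-advantage $Q$-learning
has to be. For tabular episodic Markov decision processes with horizon $H$, the
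best known single-agent and federated bounds exceed the minimax regret by a
factor $1+\beta$, where $\beta$ is the error of the reference. We show that the
right factor also depends on the amount $\rho\le\beta$ by which one Bellman
backup can raise the reference. It equals $1+\kappa$, where
$\kappa^2=\min\{\beta^2/H+\beta\rho,\,H\}$. We attain it with logarithmic
communication and prove a matching lower bound. The lower bound covers every
update rule that turns a stream of temporal-difference targets into a valid
upper confidence bound and whose estimates converge, whatever its step sizes,
bonuses or memory. Within this class, an arbitrary reference must have error
$\tilde O(1)$, a Bellman-consistent one may have error $\tilde O(\sqrt H)$, and
learning without a reference costs a factor $\sqrt H$.
\end{abstract}

\section{Introduction}
Model-free reinforcement learning (RL) stores value estimates instead of a
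transition model. This makes it well suited to federated RL, where $M$ agents
explore copies of one Markov decision process (MDP) and send short summaries to
a server. It also has a statistical cost. A transition is scored with the value
estimate available when it is observed, and the score goes out of date as the
estimate improves. Reference-advantage decomposition reduces this cost by also
scoring each transition with a fixed \emph{reference function}, whose scores do
not expire. This paper determines how good that function must be. Appendix~\ref{app:related}
reviews further related work.

\subsection{Reference functions in $Q$-learning: prior works and limitations}
Consider $S$ states, $A$ actions, episodes of length $H$, and $T$ steps per
agent. For one agent the minimax regret is $\tilde\Theta(\sqrt{H^2SAT})$
\citep{azar,jin,domingues}, where tildes hide logarithms. We call an algorithm
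almost optimal if it attains this rate, with $MT$ in place of $T$, for large
$T$. Without a reference, \citet{jin} and \citet{fedq} obtained bounds that are
larger by $\sqrt H$.

\citet{zhang20} and \citet{li21} removed this factor by freezing a reference
once it is within some $\beta$ of the optimal value function. \citet{zheng}
brought the technique to federated RL with FedQ-Advantage. They also observed
that their analysis improves the factor multiplying the minimax rate from the
$1+\beta\sqrt H$ of \citet{zhang20} to $1+\beta$. The later algorithms of
\citet{zhang25} have much smaller lower-order terms and the same factor
$1+\beta$.

All of these are upper bounds. They leave open whether $1+\beta$ can be improved
again, and even whether a cleverer choice of stages and bonuses would make the
reference unnecessary. The lower bounds for $Q$-learning that we know of concern
estimation error under particular step sizes \citep{li24,salgia,peng}. We
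therefore ask:
\begin{center}
\textit{How accurate must the reference function be for $Q$-learning to have
almost optimal regret?}
\end{center}

\subsection{Summary of our contributions}
The answer involves two numbers: the error $\beta$ of the reference, and the
largest amount $\rho\in[0,\beta]$ by which a Bellman backup raises it. Put
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\beta,\rho)=\min\Big\{\sqrt{\beta^2/H+\beta\rho},\ \sqrt H\Big\}.
\end{equation}
\begin{itemize}
\item \textbf{Upper bound.} A version of FedQ-Advantage with a given reference
has leading regret term $\tilde O((1+\kappa)\sqrt{H^2SAMT})$ and logarithmic
communication (Theorem~\ref{thm:upper}). When $\rho=0$, this improves $1+\beta$
to $1+\beta/\sqrt H$. Such references are easy to obtain: it suffices to freeze
the value estimates of all states at the same moment. For a fixed initial state,
one such snapshot gives almost optimal regret with lower-order term
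$\tilde O(H^4SA+MH^3SA)$ (Corollary~\ref{cor:snapshot}).

\item \textbf{Lower bounds.} We allow each state-action-step triple to process
its targets and reference values by an arbitrary rule. We require only that the
rule is \emph{valid}: its output rarely falls below a number that bounds the
conditional means of all its targets from below. Every such learner
overestimates the optimal value by $\tilde\Omega(\kappa\sqrt{H^2SAMT})$ in total
(Theorem~\ref{thm:over}). For a single agent with convergent estimates, the same
leading term is unavoidable in the regret (Theorem~\ref{thm:regret}). So
$1+\beta$ is tight for $1\le\beta\le\sqrt H$ if nothing else is known about the
reference, and $\sqrt{H^3SAT}$ is tight if there is no reference.

\item \textbf{Technical novelty.} (1) \textit{A travelling ramp.} We show that
the overestimation at each step stays above a ramp that decreases linearly in
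time. A valid rule cannot exclude that the ramp it observes has recently
levelled off, so each step delays the ramp. The delays add up over the horizon.
The argument never uses the form of the update. (2) \textit{Total variance of
the reference error.} Along good trajectories the error of the reference is
nearly a supermartingale. Its variances therefore sum to
$O(\beta^2+H\beta\rho)$ instead of $H\beta^2$.
\end{itemize}

\begin{table}[t]
\centering
\caption{Factor multiplying $\sqrt{H^2SAMT}$ in the regret, up to constants and
logarithms. Earlier works learn their reference; in the last two rows it is
given. The lower bound is for the learners of Theorem~\ref{thm:regret}, with
$M=1$ and $\kappa\ge1$.}
\medskip
\begin{tabular}{lccc}
\toprule
Result & Error $\beta$, any $\rho$ & Error $\beta$, $\rho=0$ & No reference\\
\midrule
\citet{jin,fedq} & -- & -- & $\sqrt H$\\
\citet{zhang20} & $1+\beta\sqrt H$ & $1+\beta\sqrt H$ & --\\
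\citet{zheng,zhang25} & $1+\beta$ & $1+\beta$ & --\\
\textbf{This work}, upper bound & $1+\min\{\beta,\sqrt H\}$ & $1+\beta/\sqrt H$ & $\sqrt H$\\
\textbf{This work}, lower bound & $\min\{\beta,\sqrt H\}$ & $\beta/\sqrt H$ & $\sqrt H$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:background} defines the problem, Section~\ref{sec:alg} gives
the algorithm, and Section~\ref{sec:results} states the results.
Section~\ref{sec:conclusion} lists what remains open. All proofs are in the
appendices.

\section{Background and problem formulation}\label{sec:background}
\subsection{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The letters $c,C$ denote
positive absolute constants that may change between lines.

\textbf{Episodic MDPs.} An MDP has kernels $\Pb_h(\cdot\mid s,a)$ and known
deterministic rewards $r_h(s,a)\in[0,1]$ for $h\in[H]$. For a function $f$ of
the next state, $\Pb_{s,a,h}f$ and $\Vb_{s,a,h}(f)$ are its mean and variance.
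The value of a policy $\pi$ is $V^\pi_h$. The optimal values satisfy
\[
Q^\star_h(s,a)=r_h(s,a)+\Pb_{s,a,h}V^\star_{h+1},\qquad
V^\star_h(s)=\max_aQ^\star_h(s,a).
\]
All value-like functions vanish at step $H+1$. With
$\gap_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$, we have
$(V_1^\star-V_1^\pi)(s_1)=\E^\pi\sum_h\gap_h(s_h,a_h)$.

\begin{definition}\label{def:ref}
Let $0\le\rho\le\beta\le H$. Functions $R_h:\mathcal S\to[0,H]$ form a
\emph{$(\beta,\rho)$-reference} if, for all $(s,a,h)$,
\[
0\le R_h(s)-V_h^\star(s)\le\beta,\qquad
r_h(s,a)+\Pb_{s,a,h}R_{h+1}\le R_h(s)+\rho .
\]
When $\rho=0$ we call the reference \emph{Bellman-consistent}.
\end{definition}
The first condition is the guarantee for settled states in
\citet[Lemma E.2]{zheng}. It implies the second with $\rho=\beta$. The
\emph{trivial reference} $R_h\equiv H-h+1$ carries no information and is an
$(H,0)$-reference.

\subsection{The federated RL framework}
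The $M$ agents play $U\ge2$ episodes in total, and $T=HU/M$. We index episodes
chronologically by $u$. Given the earlier episodes, episode $u$ is a fresh
trajectory of the policy $\pi^u$ from an initial state $s_1^u$, which an
adversary may choose. The estimates in force during episode $u$ are
$Q_h^u\in[0,H]$ and $V_h^u(s)=\max_aQ_h^u(s,a)$. The regret after $n$ episodes is
\[
\Reg_n=\sum_{u=1}^n\big(V_1^\star-V_1^{\pi^u}\big)(s_1^u).
\]
Throughout, $0<\delta\le(SAHU)^{-4}$ and $\iota=\log(10U^3/\delta)$. Hence
$\log(1/\delta)\le\iota\le3\log(1/\delta)$.

\subsection{Valid update rules}
Suppose the $i$-th visit to a triple $(s,a,h)$ occurs in episode $u_i$ and leads
to $s_i'$. The \emph{stream} of the triple consists of the targets and reference
values
\[
X_i=V^{u_i}_{h+1}(s_i'),\qquad Y_i=R_{h+1}(s_i').
\]

\begin{definition}\label{def:valid}
A \emph{rule} for $(s,a,h)$ is a sequence of functions
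$\F_i=\F_i(X_1,Y_1,\dots,X_i,Y_i)\in[0,H-h]$, $0\le i\le U$. It is \emph{valid}
if the following holds for every $\mu\le H-h$ and every sequence
$(X_i,Y_i)\in[0,H]^2$ adapted to a filtration $(\mathcal F_i)$. If the law of
$Y_i$ given $\mathcal F_{i-1}$ is one fixed distribution and
$\E[X_i\mid\mathcal F_{i-1}]\ge\mu$ for all $i$, then
\[
\Pr\Big(\min_{0\le i\le U}\F_i<\mu\Big)\le\delta .
\]
\end{definition}

Rules may differ between triples and may depend on
$S,A,H,U,\delta,\beta,\rho$. Let $N^u$ be the number of visits to the triple
before episode $u$.
\begin{itemize}
\item A learner is \emph{valid} if every triple has a valid rule with
$Q_h^u(s,a)\ge r_h(s,a)+\min_{i\le N^u}\F_i$ for all $u$. It may use any number
of agents, delay its updates, and choose its actions in any way.
\item A learner is \emph{local} if $M=1$, every triple has a valid rule with
$Q_h^u(s,a)=r_h(s,a)+\F_{N^u}$, and actions are greedy with ties broken in a
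fixed order.
\end{itemize}

Validity is the induction step in the usual proof of optimism, with
$\mu=\Pb_{s,a,h}V^\star_{h+1}$. Up to initialization, clipping and the choice of
confidence level, it holds for every weighted average of targets with an
Azuma--Hoeffding bonus. It also holds for the stage-wise updates of
\citet{zhang20} and \citet{zheng} with the reference held fixed. The definition
further admits nonlinear estimates, negative weights, data-dependent windows and
unlimited memory.

The class excludes methods that rescore old transitions with new value
functions, such as model-based ones, and methods that keep changing the
reference. We also make no claim about the Bernstein bonus of \citet{jin}, whose
justification uses more about the MDP than Definition~\ref{def:valid} provides.

\section{Algorithm design}\label{sec:alg}
\subsection{Basic structure: rounds and stages}
Our algorithm, FedQ-Ref, takes its communication rounds and stages from
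FedQ-Advantage \citep{zheng}, with or without forced synchronization. The visits
to each triple are split into stages, and the triple is updated when a stage
ends. Lemma D.1 of \citet{zheng} shows that the stage sizes $y_1,y_2,\dots$ of a
triple satisfy
\begin{equation}\label{eq:stages}
y_1\le M(H+1),\quad y_{t+1}\le(1+\tfrac2H)y_t,\quad
\text{and }y_{t+1}\ge(1+\tfrac1H)y_t\text{ if stage $t+1$ is completed.}
\end{equation}
Their Theorem 4.2 bounds the number of rounds by
$O(f_MH^2SA\log(2H)\log T)$, where $f_M=M$ with forced synchronization and
$f_M=1$ without. Both facts use only the conditions that end rounds and stages,
so they apply here.

Our regret analysis needs only \eqref{eq:stages}. For $M=1$ we use the fixed
sizes $y_1=H$ and $y_{t+1}=\lceil(1+1/H)y_t\rceil$, which satisfy it.

\subsection{Algorithm details}
For a sequence $Z$ and an interval $W$ of indices, let $\bar Z_W$ be the mean
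over $W$, and set
\[
\hat v_W(Z)=\frac1{|W|}\sum_{i\in W}(Z_i-\bar Z_W)^2,\qquad
b_W(Z)=3\sqrt{\frac{\hat v_W(Z)\,\iota}{|W|}}+\frac{11H\iota}{|W|}.
\]
When a stage $W$ ends with the $N$-th visit to a triple, the server computes
\begin{equation}\label{eq:est}
\mathrm{EST}=\bar Y_{[N]}+\overline{(X-Y)}_W+b_{[N]}(Y)+b_W(X-Y).
\end{equation}

\begin{algorithm}[ht]
\caption{FedQ-Ref with reference $R$}
\begin{algorithmic}[1]
\STATE Set $Q_h(s,a)=r_h(s,a)+H-h$ and send $R$ to the agents.
\WHILE{fewer than $U$ episodes have been played}
\STATE Broadcast $V_h(s)=\max_aQ_h(s,a)$, the greedy policy, and the visit
thresholds.
\STATE Agents play until the round ends. For each visited triple they report the
number of visits and the sums of $Y$, $Y^2$, $X-Y$ and $(X-Y)^2$.
\STATE For each triple whose stage ends, set
$Q_h(s,a)\leftarrow\min\{Q_h(s,a),\,r_h(s,a)+\mathrm{EST}_+\}$.
\ENDWHILE
\end{algorithmic}
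\end{algorithm}

This is the reference-advantage update of \citet{zhang20} and \citet{zheng} with
a fixed reference and a simpler bonus. A round costs $O(MHS)$ scalars. FedQ-Ref
is valid, and it is local when $M=1$ (Lemma~\ref{lem:isvalid}).

\textbf{Learning the reference.} \emph{FedQ-Snapshot} runs FedQ-Ref with the
trivial reference until the end of the round that contains episode
$U_0=\lceil H^4SA\iota^2+MH^3SA\rceil$. It then restarts FedQ-Ref, using as
reference the function $V$ broadcast in that round.

\subsection{Intuition behind the bounds}
\textbf{Why consistency helps.} A stage holds about a $1/H$ fraction of the
data, and its noise comes from the error $E=R-V^\star$. The loss relative to the
minimax rate is therefore governed by the variance of $E$ in a typical step. A
nonnegative supermartingale bounded by $\beta$ has total variance $O(\beta^2)$,
or $O(\beta^2/H)$ per step. An upward drift of $\rho$ adds $O(\beta\rho)$ per
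step. This gives \eqref{eq:kappa}. FedQ-Advantage freezes different states at
different times, so a successor may be frozen at an older and larger estimate
than its predecessor. A simultaneous snapshot avoids this.

\textbf{Why no rule does better.} Suppose targets have noise of size $\sigma$
that the reference does not explain, and their means fall by $\lambda$ per
episode. The last $w$ episodes give a triple about $w/(SA)$ samples. If
$\lambda w\lesssim\sigma\sqrt{SA/w}$, the rule cannot exclude that the means
stopped falling $w$ episodes ago. To be valid it must report the level of $w$
episodes ago, so the preceding step sees the same ramp delayed by $w$. With
$w\asymp U/H$, the delays add up to the whole run. The overestimate at the first
step is then of order $\lambda U\asymp\sigma\sqrt{H^3SA/U}$. We construct an
instance with $\sigma\asymp\kappa$.

\section{Performance guarantees}\label{sec:results}
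\begin{theorem}[Regret of FedQ-Ref]\label{thm:upper}
Let $R$ be a $(\beta,\rho)$-reference with $R_1-V_1^\star\le\beta_1$ at every
possible initial state. With probability at least $1-2SAH\delta$, every $V^u$ is
an $(H,0)$-reference, and for all $n\le U$,
\begin{equation}\label{eq:upper}
\Reg_n\le\sum_{u=1}^n\big(V_1^u-V_1^{\pi^u}\big)(s_1^u)
\le C\sqrt{\Big(1+\frac{\beta\beta_1}H+\beta\rho\Big)H^3SAn\iota}
+C\big(H^4SA\iota^2+MH^3SA\big).
\end{equation}
\end{theorem}

Take $\beta_1=\beta$ and $n=U$, and replace $R$ by the trivial reference if
$\beta^2/H+\beta\rho>H$. The leading term becomes
$O((1+\kappa)\sqrt{H^2SAMT\iota})$. The theorem also shows that a
Bellman-consistent reference may be off by $H$ at most states, provided its
error at the initial state is $O(1)$. This yields an algorithm that needs no
reference as input.

\begin{corollary}[Regret of FedQ-Snapshot]\label{cor:snapshot}
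If the initial state is fixed, then with probability at least $1-4SAH\delta$,
\[
\Reg_U\le C\big(\sqrt{H^2SAMT\iota}+H^4SA\iota^2+MH^3SA\big).
\]
\end{corollary}

The regret is almost optimal once $T\ge\tilde\Omega(SAH^6/M+MSAH^4)$. For
comparison, \citet{zhang25} need $T\ge\tilde\Omega(MSAH^{10})$, although they
allow adversarial initial states. Independent and identically distributed
initial states reduce to a fixed one by adding a step.

We turn to lower bounds. Both assume
\begin{equation}\label{eq:range}
H\ge8,\qquad A\ge2,\qquad 0\le\rho\le\beta\le H,\qquad\beta>0,\qquad
S\ge66\sqrt{1+H\rho/\beta}.
\end{equation}

\begin{theorem}[Overestimation by valid learners]\label{thm:over}
Under \eqref{eq:range}, there are an MDP with fixed initial state $s_1$ and a
$(\beta,\rho)$-reference with the following property. For every valid learner
and every integer $n$ with $H^3SA\iota\le n\le U$, with probability at least
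$3/4$,
\[
V_1^u(s_1)-V_1^\star(s_1)\ge c\,\kappa\sqrt{H^3SA\iota/n}
\qquad\text{for all }u\le n .
\]
\end{theorem}

With $n=U$, the middle term of \eqref{eq:upper} is at least
$c\kappa\sqrt{H^2SAMT\iota}$, for any number of agents and any amount of
communication. This term is the quantity that optimistic regret analyses bound.

Overestimation alone need not cause regret, since adding one constant to all
estimates leaves the greedy policy unchanged. A crude convergence guarantee
excludes this.

\begin{theorem}[Regret of local learners]\label{thm:regret}
Assume \eqref{eq:range}, $\kappa\ge1$, $\Lambda\ge0$, $B\ge H^4SA\iota$ and
$U\ge CB^4$. Suppose a local learner satisfies
\begin{equation}\label{eq:hyp}
\E[\Reg_n]\le\Lambda\sqrt{H^3SAn\iota}+B
\qquad\text{and}\qquad
\Pr\Big(V_1^n(s_1)-V_1^\star(s_1)\le\frac B{\sqrt n}\Big)\ge\frac34
\end{equation}
for all $n\le U$, on every MDP with fixed initial state $s_1$ and every
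$(\beta,\rho)$-reference. Then $\Lambda\ge c\kappa$.
\end{theorem}

The estimates of FedQ-Ref never increase. Theorem~\ref{thm:upper} therefore
shows that for $M=1$ it satisfies \eqref{eq:hyp} with $\Lambda=C(1+\kappa)$ and
$B=CH^4SA\iota^2$. So for $\kappa\ge1$ the best leading coefficient is
$\Theta(\kappa)$, with no logarithmic gap. In this class, almost optimal regret
is attainable exactly when
\[
\beta=\tilde O(\sqrt H)\qquad\text{and}\qquad\beta\rho=\tilde O(1).
\]
Rules that ignore the reference are covered by the case $(\beta,\rho)=(H,0)$.
For them the best leading term is $\Theta(\sqrt{H^3SAT\iota})$ whenever
$S\ge66$.

Appendices~\ref{app:upper}, \ref{app:over} and \ref{app:regret} prove the three
theorems.

\section{Conclusion}\label{sec:conclusion}
The usefulness of a reference is determined by its error together with its
violation of the Bellman inequality. The requirement $\beta=O(1)$ of
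\citet{zheng} is sharp for arbitrary references, and it relaxes to
$\beta=O(\sqrt H)$ for Bellman-consistent ones.

Our lower bounds concern valid rules and worst-case references. They do not
determine the regret of FedQ-Advantage with the particular reference it learns.
It also remains open to extend Theorem~\ref{thm:regret} to $M>1$ and
Corollary~\ref{cor:snapshot} to adversarial initial states.

\begin{thebibliography}{99}\small
\bibitem[Azar et~al.(2017)]{azar} M.~G. Azar, I.~Osband, and R.~Munos. Minimax
regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Beygelzimer et~al.(2011)]{beyg} A.~Beygelzimer, J.~Langford, L.~Li,
L.~Reyzin, and R.~Schapire. Contextual bandit algorithms with supervised
learning guarantees. \emph{AISTATS}, 2011.
\bibitem[Domingues et~al.(2021)]{domingues} O.~D. Domingues, P.~M\'enard,
E.~Kaufmann, and M.~Valko. Episodic reinforcement learning in finite MDPs:
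Minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem[D\"umbgen(2003)]{dumbgen} L.~D\"umbgen. Optimal confidence bands for
shape-restricted curves. \emph{Bernoulli}, 2003.
\bibitem[Jin et~al.(2018)]{jin} C.~Jin, Z.~Allen-Zhu, S.~Bubeck, and M.~I.
Jordan. Is Q-learning provably efficient? \emph{NeurIPS}, 2018.
\bibitem[Labbi et~al.(2024)]{labbi} S.~Labbi, D.~Tiapkin, L.~Mancini,
P.~Mangold, and E.~Moulines. Federated UCBVI: Communication-efficient federated
regret minimization with heterogeneous agents. arXiv:2410.22908, 2024.
\bibitem[Lai and Robbins(1985)]{lai} T.~L. Lai and H.~Robbins. Asymptotically
efficient adaptive allocation rules. \emph{Advances in Applied Mathematics},
1985.
\bibitem[Li et~al.(2021)]{li21} G.~Li, L.~Shi, Y.~Chen, Y.~Gu, and Y.~Chi.
Breaking the sample complexity barrier to regret-optimal model-free
reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Li et~al.(2024)]{li24} G.~Li, C.~Cai, Y.~Chen, Y.~Wei, and Y.~Chi. Is
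Q-learning minimax optimal? A tight sample complexity analysis. \emph{Operations
Research}, 2024.
\bibitem[M\'enard et~al.(2021)]{menard} P.~M\'enard, O.~D. Domingues, X.~Shang,
and M.~Valko. UCB momentum Q-learning: Correcting the bias without forgetting.
\emph{ICML}, 2021.
\bibitem[Peng(2026)]{peng} Y.~Peng. Hitting-time bounds for asynchronous
Q-learning. arXiv:2610.13901, 2026.
\bibitem[Salgia and Chi(2024)]{salgia} S.~Salgia and Y.~Chi. The
sample-communication complexity trade-off in federated Q-learning.
\emph{NeurIPS}, 2024.
\bibitem[Sidford et~al.(2018)]{sidford} A.~Sidford, M.~Wang, X.~Wu, L.~Yang, and
Y.~Ye. Near-optimal time and sample complexities for solving Markov decision
processes with a generative model. \emph{NeurIPS}, 2018.
\bibitem[Wainwright(2019)]{wain} M.~J. Wainwright. Variance-reduced Q-learning
is minimax optimal. arXiv:1906.04697, 2019.
\bibitem[Zhang et~al.(2025)]{zhang25} H.~Zhang, Z.~Zheng, and L.~Xue.
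Regret-optimal Q-learning with low cost for single-agent and federated
reinforcement learning. \emph{NeurIPS}, 2025. arXiv:2506.04626.
\bibitem[Zhang et~al.(2020)]{zhang20} Z.~Zhang, Y.~Zhou, and X.~Ji. Almost
optimal model-free reinforcement learning via reference-advantage decomposition.
\emph{NeurIPS}, 2020.
\bibitem[Zhang et~al.(2021)]{mvp} Z.~Zhang, X.~Ji, and S.~S. Du. Is
reinforcement learning more difficult than bandits? A near-optimal algorithm
escaping the curse of horizon. \emph{COLT}, 2021.
\bibitem[Zheng et~al.(2024)]{fedq} Z.~Zheng, F.~Gao, L.~Xue, and J.~Yang.
Federated Q-learning: Linear regret speedup with low communication cost.
\emph{ICLR}, 2024.
\bibitem[Zheng et~al.(2025)]{zheng} Z.~Zheng, H.~Zhang, and L.~Xue. Federated
Q-learning with reference-advantage decomposition: Almost optimal regret and
logarithmic communication cost. \emph{ICLR}, 2025. arXiv:2405.18795.
\end{thebibliography}

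\newpage
\appendix
\noindent\textbf{Organization of the appendix.} Appendix~\ref{app:related}
discusses related work, and Appendix~\ref{app:facts} collects the probabilistic
tools. Appendix~\ref{app:upper} proves the upper bounds.
Appendices~\ref{app:over} and \ref{app:regret} prove the lower bounds.

\section{Related works}\label{app:related}
\textbf{Variance reduction in RL.} Recentering at a snapshot of the value
function is standard with a generative model \citep{sidford,wain}, and
\citet{sidford} maintain a one-sided Bellman inequality along their iterates.
The online algorithms of \citet{zhang20}, \citet{li21}, \citet{zheng} and
\citet{zhang25} instead settle the reference state by state. \citet{menard}
correct outdated targets by momentum, storing a value function for every triple.
\citet{labbi} give an almost optimal model-based federated algorithm. These last
two methods lie outside our class.

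\textbf{Total variance.} Lemma~\ref{lem:tv} is a form of the law of total
variance used by \citet{azar}. \citet{mvp} use a related computation for the
error of model-based value estimates. We apply it to the error of the reference.

\textbf{Lower bounds for $Q$-learning.} \citet{li24} show that synchronous
discounted $Q$-learning with standard step sizes needs one more factor of the
effective horizon than the minimax sample complexity. \citet{salgia} bound the
communication of federated $Q$-learning from below, and \citet{peng} treats
asynchronous $Q$-learning with constant step sizes. These results analyze
explicit recursions, and they address neither regret nor references. Our change
of measure is in the tradition of \citet{lai}. Flattening part of a monotone
curve is a familiar way to bound the width of confidence bands
\citep{dumbgen}. We iterate it through the steps of an MDP.

\section{Basic facts and concentration inequalities}\label{app:facts}
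Write $\E_i$ for expectation given $\mathcal F_{i-1}$. We use Freedman's
inequality in the following form \citep{beyg}. If $\zeta_1,\dots,\zeta_k$ are
martingale differences with $|\zeta_i|\le b$ and $0<\eta\le1/b$, then with
probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:freedman}
\sum_i\zeta_i\le\eta\sum_i\E_i\zeta_i^2+\iota/\eta .
\end{equation}
Take $\eta=1/b$ and $\eta=1/(2b)$. For adapted $Z_i\in[0,b]$, each of the
following then holds with probability at least $1-e^{-\iota}$:
\begin{equation}\label{eq:mult}
\sum_iZ_i\le2\sum_i\E_iZ_i+b\iota,\qquad
\sum_i\E_iZ_i\le2\sum_iZ_i+4b\iota .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $Z_1,\dots,Z_U\in[-H,H]$ be adapted. With probability at least $1-\delta/2$,
every interval $W\subseteq[U]$ satisfies
\[
\Big|\bar Z_W-\frac1{|W|}\sum_{i\in W}\E_iZ_i\Big|\le b_W(Z).
\]
If the $Z_i$ have one fixed conditional law with variance $\sigma^2$, then on
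the same event also $b_W(Z)\le C(\sigma\sqrt{\iota/|W|}+H\iota/|W|)$.
\end{lemma}
\begin{proof}
Fix $W$ with $|W|=k$. Let $v\le kH^2$ be the sum of the conditional variances
over $W$. Apply \eqref{eq:freedman} to $\pm(Z_i-\E_iZ_i)$ with $\eta=1/(2Hj)$
for each $j\in[k]$. The choice $j=\max\{1,\lceil\sqrt{v/\iota}/(2H)\rceil\}$
gives
\[
\Big|\sum_{i\in W}(Z_i-\E_iZ_i)\Big|\le2\sqrt{v\iota}+2H\iota .
\]
Next apply the second part of \eqref{eq:mult} to $(Z_i-z)^2$ for $k+1$ equally
spaced points $z\in[-H,H]$. The point nearest to $\bar Z_W$ is within $H/k$ of
it, so
\[
v\le\sum_{i\in W}\E_i(Z_i-z)^2\le2k\hat v_W(Z)+18H^2\iota .
\]
The two displays give the first claim. For the second, the first part of
\eqref{eq:mult} gives
$k\hat v_W(Z)\le\sum_{i\in W}(Z_i-\E Z_i)^2\le2k\sigma^2+4H^2\iota$.

We used at most $5U$ inequalities for each of at most $U^2$ intervals, and
$5U^3e^{-\iota}=\delta/2$.
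\end{proof}

\begin{lemma}\label{lem:isvalid}
FedQ-Ref is valid, and it is local when $M=1$.
\end{lemma}
\begin{proof}
Let $\F_i$ be the minimum of $H-h$ and of $\mathrm{EST}_+$ over all intervals
$W$ with right endpoint $N\le i$. For a sequence as in
Definition~\ref{def:valid}, apply Lemma~\ref{lem:conc} to $Y$ and to $X-Y$. With
probability at least $1-\delta$, every such interval satisfies
\begin{equation}\label{eq:estlower}
\mathrm{EST}\ge\frac1{|W|}\sum_{i\in W}\E_iX_i .
\end{equation}
The right side is at least $\mu$, so the rule is valid. The estimates of
FedQ-Ref dominate it. When $M=1$ the stages are fixed intervals, and restricting
the minimum to them gives a valid rule that equals the algorithm's update.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $f_h:\mathcal S\to[0,b]$ with $f_{H+1}=0$. For any policy and initial state,
\[
\E\sum_{h=1}^H\Vb_{s_h,a_h,h}(f_{h+1})\le
2b\Big(f_1(s_1)+\E\sum_{h=1}^H\big(\Pb_{s_h,a_h,h}f_{h+1}-f_h(s_h)\big)_+\Big).
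\]
\end{lemma}
\begin{proof}
Let $z_h=f_h(s_h)-\Pb_{s_h,a_h,h}f_{h+1}$. Shifting the index in the second
moments bounds the left side by
\[
\E\sum_h\big[f_h(s_h)^2-(\Pb_{s_h,a_h,h}f_{h+1})^2\big]\le2b\,\E\sum_h(z_h)_+ .
\]
Now use $(z_h)_+=z_h+(-z_h)_+$ and $\E\sum_hz_h=f_1(s_1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Put $E_h=R_h-V_h^\star$ and $D_h^u=V_h^u-V_h^\star$. For a given triple write
$E_i=E_{h+1}(s_i')$ and $D_i=D_{h+1}^{u_i}(s_i')$, so that $X_i-Y_i=D_i-E_i$.
For $n\le U$, let $\Gamma_n$, $\Sigma^\star_n$ and $\Sigma^E_n$ be the sums of
$\gap_h(s,a)$, $\Vb_{s,a,h}(V^\star_{h+1})$ and $\Vb_{s,a,h}(E_{h+1})$ over all
steps of the first $n$ episodes.

\textbf{Step 1. The good event.} Pad each stream to length $U$ with fresh
transitions, and apply Lemma~\ref{lem:conc} to its sequences $Y$, $X-Y$ and $E$.

We also need bounds on the sums. We have
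$\Pb_{s,a,h}V^\star_{h+1}\le V_h^\star(s)$, and Definition~\ref{def:ref} gives
\[
\Pb_{s,a,h}E_{h+1}-E_h(s)
=r_h(s,a)+\Pb_{s,a,h}R_{h+1}-R_h(s)+\gap_h(s,a)\le\rho+\gap_h(s,a).
\]
Apply \eqref{eq:mult} episode by episode, and bound the conditional means with
Lemma~\ref{lem:tv}. For all $n\le U$ we obtain
\begin{equation}\label{eq:sums}
\begin{gathered}
\Reg_n\le2\Gamma_n+4H^2\iota,\qquad
\Sigma_n^\star\le4H^2n+H^3\iota,\\
\Sigma_n^E\le4\beta\,(n\beta_1+nH\rho+\Reg_n)+H^3\iota .
\end{gathered}
\end{equation}
The total failure probability is at most
$\frac32SAH\delta+3Ue^{-\iota}\le2SAH\delta$. We work on the good event from now
on.

\textbf{Step 2. Consistency.} The estimates never increase, and
$V^u_{h+1}\le H-h$. By \eqref{eq:estlower}, every value of $\mathrm{EST}$
computed before episode $u$ is at least an average of terms
$\Pb_{s,a,h}V_{h+1}^{u_i}\ge\Pb_{s,a,h}V^u_{h+1}$. Hence
\[
Q_h^u(s,a)\ge r_h(s,a)+\Pb_{s,a,h}V_{h+1}^u .
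\]
Backward induction on $h$ gives $V^u\ge V^\star$. Thus $V^u$ is an
$(H,0)$-reference, and the first inequality of \eqref{eq:upper} holds.

\textbf{Step 3. The error of one update.} Suppose episode $u$ visits $(s,a,h)$
after its first stage. Let $W$ be the last completed stage, with size $y$ and
right endpoint $N$. Since
$\Pb_{s,a,h}V^\star_{h+1}=\Pb_{s,a,h}R_{h+1}-\Pb_{s,a,h}E_{h+1}$,
Lemma~\ref{lem:conc} gives
\[
(Q_h^u-Q_h^\star)(s,a)\le\bar D_W+2b_{[N]}(Y)+b_W(E)+b_W(D-E).
\]
The empirical standard deviation is a seminorm, and $0\le D_i\le H$. Therefore
\[
b_W(D-E)\le b_W(E)+3\sqrt{H\bar D_W\iota/y}
\le b_W(E)+\frac{\bar D_W}H+\frac{9H^2\iota}{4y}.
\]
Use the second claim of Lemma~\ref{lem:conc}, together with $N\ge y$ and
$\sqrt{\Vb(R)}\le\sqrt{\Vb(V^\star)}+\sqrt{\Vb(E)}$. We obtain
\begin{equation}\label{eq:onestep}
(Q_h^u-Q_h^\star)(s,a)\le\Big(1+\frac1H\Big)\bar D_W+g_h^u,\qquad
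g_h^u=C\bigg(\sqrt{\frac{\Vb_{s,a,h}(V^\star_{h+1})\iota}N}
+\sqrt{\frac{\Vb_{s,a,h}(E_{h+1})\iota}y}+\frac{H^2\iota}y\bigg).
\end{equation}
For visits in a first stage we set $g_h^u=0$ and bound the left side by $H$.

\textbf{Step 4. Recursion over steps.} Fix $n$, and let
$d_h=\sum_{u\le n}D_h^u(s_h^u)$ and $\gamma_h=\sum_{u\le n}\gap_h(s_h^u,a_h^u)$.
Actions are greedy, so the left sides of \eqref{eq:onestep} sum to
$d_h+\gamma_h$. In the sum of the terms $\bar D_W$, a visit from stage $t$ has
total weight at most $y_{t+1}/y_t\le1+2/H$. With $q=(1+1/H)(1+2/H)$ we get
\[
d_h+\gamma_h\le q\,d_{h+1}+\sum_{u\le n}g_h^u+2MH^2SA .
\]
Multiply by $q^{h-1}\in[1,e^3]$ and sum over $h$:
\begin{equation}\label{eq:rec}
d_1+\Gamma_n\le e^3\Big(\sum_{h}\sum_{u\le n}g_h^u+2MH^3SA\Big).
\end{equation}

\textbf{Step 5. Summing the errors.} Consider a triple visited $N'$ times in the
first $n$ episodes, and let $N_t=y_1+\dots+y_t$. By \eqref{eq:stages}, each
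completed stage $t$ has $y_{t+1}\le3y_t$ and $N_t\le2Hy_t$. There are at most
$1+2H\log U$ completed stages. Summing over those completed within the first $n$
episodes gives
\[
\sum_t\frac{y_{t+1}}{\sqrt{N_t}}\le6\sqrt{N'},\qquad
\sum_t\frac{y_{t+1}}{\sqrt{y_t}}\le6\sqrt{2HN'},\qquad
\sum_t\frac{y_{t+1}}{y_t}\le CH\iota .
\]
By Cauchy--Schwarz over the $SAH$ triples,
\[
\sum_h\sum_{u\le n}g_h^u\le
C\Big(\sqrt{HSA\iota\,\Sigma_n^\star}+\sqrt{H^2SA\iota\,\Sigma_n^E}+H^4SA\iota^2\Big).
\]
The middle term of \eqref{eq:upper} is $Z=d_1+\Reg_n$. Combining the last
display with \eqref{eq:sums}, \eqref{eq:rec} and $\beta\le H$ gives
\[
Z\le C\sqrt{\Big(1+\frac{\beta\beta_1}H+\beta\rho\Big)H^3SAn\iota}
+C\sqrt{H^3SA\iota\,Z}+C\big(H^4SA\iota^2+MH^3SA\big).
\]
The second term is at most $Z/2+C^2H^3SA\iota/2$. Rearranging proves
\eqref{eq:upper}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:snapshot}]
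Let $U_1$ be the length of the first run. Fewer than $U_0$ episodes precede its
last round. By \eqref{eq:stages} for the triples with $h=1$, that round has at
most $3U_0+2MHSA$ episodes. So $U_1\le6U_0$.

Apply Theorem~\ref{thm:upper} with $\beta=\beta_1=H$ and $\rho=0$. It bounds the
middle term of \eqref{eq:upper} at $n=U_1$ by $CU_0$, and hence bounds the
regret of the first run.

If there is a second run, then $U_1\ge U_0$. Monotonicity of the estimates gives
$(V_1^{U_1}-V_1^\star)(s_1)\le CU_0/U_1\le C$. So the snapshot is an
$(H,0)$-reference with $\beta_1\le C$. Apply Theorem~\ref{thm:upper} again,
conditionally on the first run.
\end{proof}

\section{Proof of Theorem~\ref{thm:over}}\label{app:over}
\subsection{The instance}
In our instance the optimal value follows a random walk, and the reference
notices each jump one step late. Set
\[
p=\min\Big\{\frac12,\frac1H+\frac\rho\beta\Big\},\quad
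L=\lceil\sqrt{pH}\rceil,\quad
\alpha=\min\Big\{\frac\beta2,\frac H{24L}\Big\},\quad
J=\Big\lfloor\frac S{33L}\Big\rfloor,\quad
m=\Big\lfloor\frac H4\Big\rfloor .
\]
Since $pH\ge1$, we have $L\le2\sqrt{pH}$. Then \eqref{eq:range} gives $J\ge1$
and $LJ\ge S/66$. Also $p\ge\frac14(1/H+\rho/\beta)$, so
\begin{equation}\label{eq:sigma}
p\alpha^2\ge c\kappa^2 .
\end{equation}

\textbf{A branch.} For $0\le j\le m$, the \emph{walk states of age $j$} occur at
step $j+2$. They are the tuples $(x,\xi,l)$ with position $x\in jp+\mathbb Z$,
$|x|\le2L+1$, flag $\xi\in\{0,1\}$ and label $l\in[J]$. Put
$v(x)=H/8+\alpha x\in[0,H/4]$. A walk state is \emph{live} if $j<m$ and
$|x|\le2L$. All actions have the same effect:
\begin{itemize}
\item A live state at position $x$ moves to $(x+p-\xi',\xi',l')$, where
$\xi'\sim\mathrm{Bernoulli}(p)$ and $l'$ is independent and uniform.
\item Any other walk state moves to an absorbing \emph{rich} state with
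probability $4v(x)/H$, and otherwise to an absorbing \emph{poor} state.
\item The rich state earns a total of $H/4$, spread evenly over the last
$\lceil H/4\rceil$ steps. All other rewards in the branch are zero.
\end{itemize}
Absorption happens by step $m+3$, in time to collect the whole reward. The
position is a martingale, so a walk state at position $x$ has value $v(x)$.

\textbf{The MDP.} At $s_1$, actions $1$ and $2$ lead into two disjoint copies of
the branch. The entry state is $(x,0,l)$ with $(x,l)$ uniform on $[L]\times[J]$.
All other actions at $s_1$, and all unused states, lead to a separate absorbing
state with no reward. Each step uses at most $2(14LJ+2)+1\le S$ states.

For use in Appendix~\ref{app:regret}, we allow one of the actions $1,2$ at $s_1$
to earn a reward $\Delta\in[0,1]$. All remaining rewards are zero.

\textbf{The reference.} Let $\xi(s)$ be the flag of a walk state and $0$ at
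other states. Define
\[
R_h(s)=V_h^\star(s)+\alpha\xi(s)+\alpha(H-h)/H .
\]
Then $R_h\in[0,H]$ and $0\le R_h-V_h^\star\le2\alpha\le\beta$. For $h<H$,
\[
r_h(s,a)+\Pb_{s,a,h}R_{h+1}-R_h(s)\le\alpha(p-1/H)\le\rho,
\]
and for $h=H$ the left side is at most $0$. So $R$ is a
$(\beta,\rho)$-reference.

We record three properties.
\begin{enumerate}
\item[(P1)] $R$ is constant on the successors of a live state, because
$v(x+p-\xi')+\alpha\xi'=v(x+p)$.
\item[(P2)] Under any policy, an episode visits a given walk state with
probability at most $1/(LJ)\le66/S$. Indeed, the starting position is uniform on
$L$ points and independent of the increments, and the label is uniform.
\item[(P3)] Let $\phi(s)$ be the probability of reaching age $m$ from the walk
state $s$. At a live state, $\phi$ equals its mean over the successors. At a
non-live state of age less than $m$, it is $0$. At an entry state, Kolmogorov's
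maximal inequality gives $\phi\ge1-mp/L^2\ge3/4$.
\end{enumerate}

\subsection{The travelling ramp}
The next lemma is the only place where validity is used.

\begin{lemma}\label{lem:stop}
Fix a valid learner, a triple $(s,a,h)$ and $\mu\le H-h$. Allow the transition
law at this triple to depend on the history, provided the law of $R_{h+1}(s')$
stays fixed. Then the following event has probability at most $\delta$: for some
$u$, every visit before episode $u$ had a target with conditional mean at least
$\mu$, and yet $Q_h^u(s,a)<r_h(s,a)+\mu$.
\end{lemma}
\begin{proof}
Let $\mathcal F_{i-1}$ be the history just before the $i$-th transition from the
triple. From the first visit whose target has conditional mean below $\mu$,
replace every target by $H$. Pad the stream to length $U$ with targets $H$ and
fresh reference values. The new stream meets the conditions of
Definition~\ref{def:valid}. On the stated event it agrees with the true stream
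before episode $u$, so some $\F_i$ is below $\mu$.
\end{proof}

Apply the lemma to every triple with $\mu=\Pb_{s,a,h}V^\star_{h+1}$, and use
backward induction on $h$. With probability at least $1-SAH\delta$,
\begin{equation}\label{eq:opt}
V_h^u\ge V_h^\star\quad\text{for all $u$ and $h$.}
\end{equation}

Theorem~\ref{thm:over} is the case $\Delta=0$ of the following lemma.

\begin{lemma}\label{lem:ramp}
There is an absolute constant $c_0\in(0,1]$ such that the following holds for
every valid learner on the instance above. If $H^3SA\iota\le n\le U$, then with
probability at least $3/4$,
\[
(Q_1^u-Q_1^\star)(s_1,b)\ge c_0\kappa\sqrt{H^3SA\iota/n}
\qquad\text{for $b\in\{1,2\}$ and all }u\le n+1 .
\]
\end{lemma}
\begin{proof}
Define
\[
w=\Big\lceil\frac{2n}m\Big\rceil,\qquad\nu=\frac{133w}{SA},\qquad
\epsilon=\sqrt{\frac{p\iota}{36\nu}},\qquad\lambda=\frac{\alpha\epsilon}{2w}.
\]
Then $8n/H\le w\le32n/H$, so $w\ge8H^2SA\iota$. It follows that
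$\epsilon\le1/(2H)\le p/2$ and $\lambda mw\le\alpha/2$.

We will show that, with high probability, every walk state $s$ of age $j$
satisfies
\begin{equation}\label{eq:ramp}
V_{j+2}^u(s)\ge\ell^u(s):=V^\star_{j+2}(s)+\lambda\phi(s)\big((m-j)w-u\big)_+
\qquad\text{for all }u\le n .
\end{equation}

\textbf{Step 1. Some action has few recent visits.} Call the episodes $u'$ with
$u-w<u'<u$ \emph{recent} for $u$. By (P2) and \eqref{eq:mult}, with probability
at least $1-SHU\delta$, every walk state has at most $132w/S+\iota\le A\nu$
recent visits, for every $u\le n$. On this event, for each walk state and each
$u$, some action has at most $\nu$ recent visits.

\textbf{Step 2. Such an action stays above the ramp.} Fix a live state $s$ of
age $j$, an action $a$ and an episode $u\le n$ with $u<(m-j)w$. Put $h=j+2$ and
$\mu=\ell^u(s)$. Then $\mu\le H/4+\alpha/2\le H-h$. Let $\mathcal B$ be the
event that
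\begin{itemize}
\item \eqref{eq:ramp} holds at age $j+1$ in all episodes before $u$,
\item $(s,a,h)$ has at most $\nu$ recent visits, and
\item $Q_h^u(s,a)<\mu$.
\end{itemize}
We claim that $\Pr(\mathcal B)\le\delta^{1/3}$.

Let $\Pr'$ be the law of the process in which the first $\lfloor\nu\rfloor$
recent visits to $(s,a,h)$ draw $\xi'\sim\mathrm{Bernoulli}(p-\epsilon)$ and
nothing else changes. By (P1), the reference values observed at this triple are
unaffected.

Consider a visit in an episode $u'<u$. By (P3), under the original kernel,
\[
\Pb_{s,a,h}\ell^{u'}\ge V_h^\star(s)+\lambda\phi(s)\big((m-j-1)w-u'\big)
=\mu-\lambda\phi(s)\big(w-(u-u')\big).
\]
This is at least $\mu$ if $u'$ is not recent, and at least $\mu-\lambda w$ if it
is. The value of $\ell^{u'}$ at a successor with $\xi'=0$ exceeds its value at
one with $\xi'=1$ by at least $\alpha-\lambda mw\ge\alpha/2$. So a modified draw
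raises the mean of $\ell^{u'}$ by at least $\epsilon\alpha/2=\lambda w$.

On $\mathcal B$, we have $V^{u'}_{h+1}\ge\ell^{u'}$ at all successors, and every
recent visit is modified under $\Pr'$. Hence, under $\Pr'$ and on $\mathcal B$,
every visit before episode $u$ has a target with conditional mean at least
$\mu$. Since $r_h(s,a)=0$, Lemma~\ref{lem:stop} gives
$\Pr'(\mathcal B)\le\delta$.

The likelihood ratio $d\Pr/d\Pr'$ is a product of at most $\nu$ factors. Under
$\Pr'$, each has conditional second moment
\[
1+\frac{\epsilon^2}{(p-\epsilon)(1-p+\epsilon)}\le1+\frac{4\epsilon^2}p .
\]
So the ratio has second moment at most
$e^{4\nu\epsilon^2/p}=e^{\iota/9}\le\delta^{-1/3}$. Cauchy--Schwarz gives
$\Pr(\mathcal B)\le\delta^{1/2}\delta^{-1/6}=\delta^{1/3}$, as claimed.

\textbf{Step 3. Induction on the age.} Suppose that \eqref{eq:opt} and the event
of Step 1 hold, and that none of the at most $SAHU$ events $\mathcal B$ occurs.
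If $s$ is not live, or if $u\ge(m-j)w$, then \eqref{eq:ramp} reduces to
\eqref{eq:opt}. In particular, it holds at age $m$.

Now assume \eqref{eq:ramp} at age $j+1$. Let $s$ be live of age $j$, and let
$u<(m-j)w$. The action from Step 1 satisfies the first two conditions of
$\mathcal B$, so it violates the third. Thus $V^u_{j+2}(s)\ge\ell^u(s)$. This
proves \eqref{eq:ramp} for all ages.

\textbf{Step 4. The initial state.} For $u\le n$ we have $mw-u\ge mw/2$. By
\eqref{eq:ramp} and (P3), every entry state is overestimated in these episodes
by at least
\[
\theta=\tfrac38\lambda mw=\tfrac3{16}m\alpha\epsilon
\ge c\sqrt{p\alpha^2}\,\sqrt{H^3SA\iota/n}.
\]
Apply Lemma~\ref{lem:stop} to $(s_1,b,1)$ with
$\mu=\Pb_{s_1,b,1}V_2^\star+\theta\le H-1$. Outside a further event of
probability $2\delta$, we get $(Q_1^u-Q_1^\star)(s_1,b)\ge\theta$ for both $b$
and all $u\le n+1$. By \eqref{eq:sigma}, $\theta$ has the claimed size.

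The total failure probability is at most
$4SAHU\delta^{1/3}\le4(SAHU)^{-1/3}<1/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
We use the instance of Appendix~\ref{app:over}. If the overestimate of a branch
falls substantially between $n$ and $2n$ visits, the learner keeps returning to
the less visited branch even when that branch is worse. Small regret therefore
forces the overestimate to fall slowly. We show that it then falls too slowly to
satisfy \eqref{eq:hyp}.

\textbf{Step 1. The branches evolve independently.} For $b\in\{1,2\}$, run the
learner with action $b$ forced at $s_1$. Let $q_b(i)$ be the value of
$(Q_1-Q_1^\star)(s_1,b)$ after $i$ episodes, and put
$I_b(n)=\min_{0\le i\le n}q_b(i)$. Let $f_b(n)$ be a median of $I_b(n)$. The law
of $q_b$ does not depend on $\Delta$, because the reward at $s_1$ cancels and is
not an input to any rule.

The learner is local and the branches share no states. Its actual run can
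therefore be generated from two independent forced runs, by advancing run $b$
whenever it chooses action $b$.

Put $G=\sqrt{H^3SA\iota}$ and $K=c_0\kappa G$, so that $c_0\le K\le\sqrt B$. The
forced learner is valid, so Lemma~\ref{lem:ramp} gives
\begin{equation}\label{eq:flow}
f_b(n)\ge K/\sqrt n\qquad\text{for }H^3SA\iota\le n\le U .
\end{equation}
When $\Delta=0$, the actual run has $V_1^n(s_1)-V_1^\star(s_1)\ge I_b(n)$ for
both $b$. The second part of \eqref{eq:hyp} then gives
\begin{equation}\label{eq:fup}
f_b(n)\le B/\sqrt n\qquad\text{for }n\le U .
\end{equation}

\textbf{Step 2. A fast decrease causes regret.} Let $\{b,b'\}=\{1,2\}$ and
$3n\le U$. Suppose $0<\Delta\le1$ and $\Delta<f_b(n)-f_{b'}(2n)$. Give the
reward $\Delta$ to action $b'$. Every other action at $s_1$ then has gap at
least $\Delta$, since the value of a branch is at least $H/8\ge1$.

By independence, $I_b(n)>I_{b'}(2n)+\Delta$ with probability at least $1/4$. On
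this event, choose $i\le2n$ with $q_{b'}(i)=I_{b'}(2n)$. The estimate of $b'$
after $i$ plays is smaller than every estimate of $b$ after at most $n$ plays.
So $b'$ is not played for the $(i+1)$-th time until $b$ has been played more
than $n$ times. Whether or not this happens within the first $3n$ episodes, at
least $n$ of them start with a suboptimal action.

Thus $\E[\Reg_{3n}]\ge n\Delta/4$. Comparing with \eqref{eq:hyp} gives
\begin{equation}\label{eq:slow}
\min\{1,\,f_b(n)-f_{b'}(2n)\}\le\frac{7\Lambda G}{\sqrt n}+\frac{4B}n .
\end{equation}

\textbf{Step 3. Summing over scales.} Suppose, for a contradiction, that
$\Lambda G\le K/100$. Let $n_0=\lceil(64B/c_0)^2\rceil$ and $n_i=2^in_0$. Let
$k$ be the largest index with $n_k\le U/2$. For a large enough absolute constant
$C$, the assumption $U\ge CB^4$ ensures that $k$ exists and that
\[
\frac B{\sqrt{n_k}}\le\frac{2B}{\sqrt U}\le\frac K{2\sqrt{n_0}} .
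\]

For $n\ge n_0$ the right side of \eqref{eq:slow} is below $1$, so it bounds
$f_b(n)-f_{b'}(2n)$ itself. Add these bounds for $n=n_0,\dots,n_{k-1}$,
alternating between the two branches. Then apply \eqref{eq:fup} at $n_k$:
\[
f_1(n_0)\le\frac{24\Lambda G}{\sqrt{n_0}}+\frac{8B}{n_0}+\frac B{\sqrt{n_k}}
\le\Big(0.24+\frac18+\frac12\Big)\frac K{\sqrt{n_0}}<\frac K{\sqrt{n_0}} .
\]
This contradicts \eqref{eq:flow}. Therefore $\Lambda>c_0\kappa/100$. \qed

\end{document}
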